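\documentclass[a4paper,12pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\Om}{\Omega}
\newcommand{\Ast}{A^{\mathrm{st}}}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bk}{\mathbf k}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\fm}{\mathfrak m}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\sN}{\mathsf N}
\newcommand{\sd}{\mathsf d}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
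\numberwithin{equation}{section}

\title{\textbf{Learning Urban Crime Dynamics from Burglary Records: identifiability without transients and exact information}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the agent-based burglary model of Short et al., in continuous time and on a square, with unknown spatially varying diffusivity, static attractiveness, and offender source. Only the times and places of the burglaries are observed, along one realization of fixed duration with unknown initial data. We show that the hidden offenders can be integrated out exactly, which gives the likelihood in closed form. We then prove that, as the lattice spacing $h$ tends to zero, this record determines all three parameters and both hidden fields. No rank or genericity condition is needed. The result holds even at equilibrium, where complete knowledge of the solution of the associated partial differential equation (PDE) does not identify the parameters. For two models with the same mean-field crime rate, the log-likelihood ratio grows like $\log(1/h)$, and we compute the constant. Counting near-repeat pairs of burglaries recovers the diffusivity at the minimax rate, which is the same in the interior, on the no-flux boundary, and at the corners.
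\end{abstract}

\noindent\emph{Key words}: Crime modeling; Agent-based models; Identifiability; Point processes; Minimax rates

\section{Introduction}

A burglary hotspot can persist because its houses are intrinsically attractive, or because each burglary invites further ones nearby \cite{short2009}. The model of Short et al.~\cite{short2008} contains both mechanisms. Offenders walk on a lattice toward attractive sites, and each burglary raises the attractiveness around it. The mean-field description is a PDE system for the attractiveness $A$ and the offender density $\rho$. It involves a diffusivity $\eta$, a static attractiveness $\Ast$, and an offender source $q$. To tell the two mechanisms apart, one must infer these fields from data.

Hao, Quaini, and Zhong \cite{HQZ} proved that $\eta$, $\Ast$, and $q$ are identifiable when $A$ and $\rho$ are both observed and the increments of $A$ satisfy a rank condition. They also quantified the information about $\eta$ that is lost when $\Ast$ is unknown, and near a no-flux boundary. Two obstacles separate this theory from crime data. First, neither $A$ nor $\rho$ is observable, and \cite{HQZ} leaves indirect observations to future work. Second, the information comes from transients. At an equilibrium, an infinite-dimensional family of parameters produces the same $A$ and $\rho$, and a still larger family produces the same crime rate $\rho A$.

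We show that both obstacles disappear if the data are taken to be the \emph{record} of the agent-based model, i.e., the list of the times and places of its burglaries. We work on a square and on a fixed time interval. The lattice spacing $h$ tends to zero, while the number of offenders per site remains of order one.

We obtain four results. i) \emph{Exact likelihood}: The conditional intensity of the record is obtained, with no approximation, by driving the lattice mean-field equations with the observed burglaries (Th.~\ref{thm:filter}). ii) \emph{Identifiability}: One record determines $\eta$, $\Ast$, $q$, $A$, and $\rho$ as $h\to0$, for every sufficiently regular solution, stationary or not (Th.~\ref{thm:ident}). iii) \emph{Exact information}: If two distinct models have the same mean-field crime rate, then, under the first one,
\[
 \frac{1}{\log(1/h)}\log\frac{\mathrm d\PP_0}{\mathrm d\PP_1}
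 \longrightarrow
 \frac1{4\pi}\int_0^T\!\!\int_\Om\int_0^\infty
 \bigl(\rho_0g_{\eta_0}(u)-\rho_1g_{\eta_1}(u)\bigr)^2\dd u\dd\bx\dd t>0
\]
in probability, where $g_\eta(u)=((3-\eta)e^{-\eta u}-2e^{-u})/(1-\eta)$ (Th.~\ref{thm:info}). iv) \emph{Optimal rate up to the boundary}: For fields of smoothness $s$, the minimax rate for $\eta(\bx_0)$ is $(\log(1/h))^{-s/(2s+2)}$ at every $\bx_0\in\overline\Om$ (Th.~\ref{thm:minimax}).

We now place these results in the literature. In \cite{lloyd}, constant parameters of the PDE were fitted to simulated events with a likelihood built on the predicted crime rate, which turned out to be very flat. Such a likelihood cannot separate the models compared in iii). Self-exciting point processes do exploit the dependence between crimes \cite{mohler}, but they contain no moving offenders. Continuous-time versions of the agent-based model, and their martingale formulations, were developed in \cite{wang,cai}. To our knowledge, neither the likelihood of the record nor identifiability from it has been established before.

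Several of our ideas have antecedents. The independence behind i) is classical for infinite-server queueing networks \cite{massey}. Nickl and Seizilles \cite{nickl} use the Poisson structure of independently killed particles to recover a diffusivity from their killing positions, for a known killing rate and under a condition on the initial state. Here, the killing rate is unknown and is fed back by the observed events. Pair counts go back to Knox \cite{knox}, and first- and second-order statistics determine a stationary linear Hawkes process \cite{bacry}. Delattre and Fournier \cite{delattre} use the fluctuations of a Hawkes network to estimate a parameter that its mean-field limit does not reveal. Logarithmic information also occurs in the borderline case of estimation for linear stochastic PDEs \cite{huebner}. The difficulty specific to our problem is that each burglary changes the attractiveness, and hence the jump probabilities of nearby offenders, by an amount of order one. The system must nevertheless be linearized with an error smaller than its fluctuations.

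The paper proceeds as follows. Sec.~\ref{sec:pd} describes the model and the data. Sec.~\ref{sec:method} gives the likelihood and a learner. Sec.~\ref{sec:response} proves the linearization. Sec.~\ref{sec:ident} treats identifiability and information, Sec.~\ref{sec:boundary} gives the optimal rate, and Sec.~\ref{sec:concl} concludes.

\section{Problem description}\label{sec:pd}

Let $\Om=(0,L)^2$ and $T>0$. The PDE model of \cite{short2008}, with the variable coefficients of \cite{HQZ}, is
\begin{align}
 &\partial_tA-\nabla\cdot\bigl(\eta\nabla(A-\Ast)\bigr)+A-\Ast=\rho A,\label{eq:A}\\
 &\partial_t\rho-\nabla\cdot\bigl(A^2\nabla(\rho/A^2)\bigr)+\rho A=q,\label{eq:rho}
\end{align}
with $\partial_{\mathbf n}A=\partial_{\mathbf n}\rho=\partial_{\mathbf n}\Ast=0$ on $\partial\Om$. The parameters $\eta,\Ast,q$ depend on $\bx$ only. We call $c:=\rho A$ the \emph{crime rate}.

Fix an integer $s\geq3$ and any $M\geq2$. A \emph{configuration} is a quintuple $\fm=(\eta,\Ast,q,A,\rho)$ that solves this problem classically on $[0,T]$ and satisfies, for all $t$,
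\begin{equation}\label{eq:class}
\begin{gathered}
 \norm{\eta}_{W^{s,\infty}},\ \|\Ast\|_{W^{s,\infty}},\ \norm{A(t,\cdot)}_{W^{s,\infty}},\ \norm{\rho(t,\cdot)}_{W^{s,\infty}},\ \norm q_{W^{1,\infty}}\leq M,\\
 \eta,\ \Ast,\ \rho\geq1/M,\qquad A\geq\Ast,\qquad q\geq0.
\end{gathered}
\end{equation}
The equations make $A$ and $\rho$ Lipschitz in time. By the Arzel\`a--Ascoli theorem, the set $\cM$ of configurations is compact in the uniform norm.

The crime rate does not determine the configuration. Indeed, take a constant $c>0$, any $\eta$, and any time-independent $0<\rho<1$ with $\partial_{\mathbf n}\rho=0$ and $3\Delta\rho\leq c$. Then
\begin{equation}\label{eq:family}
 A=c/\rho,\qquad \Ast=A-c,\qquad q=c-3\Delta\rho
\end{equation}
is an equilibrium with crime rate $c$. Two arbitrary functions are thus invisible in $c$, and $\eta$ is invisible even in $(A,\rho)$.

We turn to the agent-based model. Let $L/h$ be an integer, and let $\Om_h$ be the set of centers of the squares of side $h$ that tile $\Om$. For each of the four unit lattice vectors $e$, put $\bx^e=\bx+he$ if this point lies in $\Om_h$, and $\bx^e=\bx$ otherwise. Define
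\begin{gather*}
 D_ef(\bx)=\frac{f(\bx^e)-f(\bx)}h,\qquad
 \Delta_h=\frac1h\sum_eD_e,\qquad
 L_\eta=\frac1h\sum_e\eta(\bx+he/2)D_e,\\
 \sN f(\bx)=\frac14\sum_ef(\bx^e),\qquad |Df|=\sum_e|D_ef|.
\end{gather*}
Fix a known constant $\theta>0$, which need not be small. A configuration $\fm$ defines a Markov process with lattice attractiveness $\hat A$ through the rules of \cite{short2008}, run in continuous time:
\begin{enumerate}
\item Initially, $\hat A=A(0,\cdot)$, and the numbers of offenders at the sites are independent Poisson variables with means $\rho(0,\bx)/\theta$. New offenders arrive at $\bx$ at rate $q(\bx)/\theta$.
\item An offender at $\bx$ jumps in direction $e$, to $\bx^e$, at rate $h^{-2}\hat A(\bx^e)/\sN\hat A(\bx)$.
\item An offender at $\bx$ commits a burglary at rate $\hat A(\bx)$. The offender is then removed, and $\hat A(\bx)$ increases by $\theta$.
\item Between burglaries, $\partial_t\hat A=(L_\eta-1)(\hat A-\Ast)$.
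\end{enumerate}
We take $\hat A$ left-continuous in time. Note that $\hat A\geq\Ast\geq1/M$. The only observation is the record $z_i=(t_i,\bx_i)$, $t_1<t_2<\dots\leq T$, of the burglaries. Its law is denoted by $\PP_\fm$.

Throughout, we write
\[
 \eps=\theta h^2,\qquad \ell=\log(1/h),\qquad \mu=\eps\sum_i\delta_{z_i}.
\]
Points of $Q_h=[0,T]\times\Om_h$ are $z=(t,\bx)$ and $z'=(t',\bx')$. We set $\int f\dd z=h^2\sum_\bx\int_0^Tf\dd t$, and $\norm\cdot$ is the corresponding $L^2$ norm. The bracket $\ip\cdot\cdot$ is the inner product of $L^2(0,\infty)$. Constants $C$ depend only on $L,T,\theta,s,M$, and $h$ is always sufficiently small. The notation $X=O_P(b)$ means that $X/b$ is bounded in probability as $h\to0$, uniformly over the configurations and test functions involved.

\section{A learning method for burglary records}\label{sec:method}

\subsection{The exact likelihood}

The jump rate in rule 2 equals $h^{-2}(1+hv_e[\hat A])$, where
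\[
 v_e[f]:=\frac{\sd_ef}{\sN f},\qquad \sd_e:=D_e-\frac h4\Delta_h.
\]
Given $\fm$ and a record, rules 3 and 4 determine $\hat A$. We then define $\hat\rho>0$ and $\hat c$ by
\begin{equation}\label{eq:filter}
 \partial_t\hat\rho=\Delta_h\hat\rho+\sum_eD_e^\top\bigl(v_e[\hat A]\hat\rho\bigr)-\hat c+q,
 \qquad \hat c:=\hat\rho\hat A,\qquad \hat\rho(0,\cdot)=\rho(0,\cdot).
\end{equation}
The first two terms on the right form the forward operator of the walk in rule 2.

\begin{theorem}\label{thm:filter}
Given the record up to time $t$, the numbers of offenders at the sites are independent Poisson variables with means $\hat\rho(t,\bx)/\theta$. With respect to Lebesgue measure for the ordered times and counting measure for the sites, $\PP_\fm$ has density
\begin{equation}\label{eq:likelihood}
 \exp\Bigl(-\frac1\eps\int\hat c\dd z\Bigr)\prod_i\frac{\hat c(z_i)}\theta.
\end{equation}
\end{theorem}

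\begin{proof}
Only finitely many offenders appear in $[0,T]$, so there is no explosion. Let $\pi_t$ be the product Poisson law in the statement. Suppose that, given the first $k$ burglaries, the occupation numbers just after $t_k$ have law $\pi_{t_k}$. This holds for $k=0$, with $t_0=0$.

Until the next burglary, $\hat A$ is a known function of time. Consider the auxiliary system in which it follows this function regardless of further burglaries. There, the offenders are independent. By the marking theorem for Poisson processes, those present at time $t$ have law $\pi_t$, since \eqref{eq:filter} is the equation for their means. They are also independent of the number of burglaries in $(t_k,t)$, which is Poisson with mean $J_t=\theta^{-1}\sum_\bx\int_{t_k}^t\hat c$. The two systems agree until the next burglary. Hence, in the true system, the probability of no burglary in $(t_k,t)$ and occupation numbers $n$ at time $t$ is $e^{-J_t}\pi_t(n)$.

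A burglary at $\bx$ leads from $n+1_\bx$ to $n$ at rate $(n_\bx+1)\hat A(t,\bx)$, and
\[
 (n_\bx+1)\hat A(t,\bx)\,\pi_t(n+1_\bx)=\theta^{-1}\hat c(t,\bx)\,\pi_t(n).
\]
Thus the next burglary has density $\theta^{-1}\hat c(t,\bx)e^{-J_t}$, and it leaves the offenders with law $\pi_t$. Induction proves both claims.
\end{proof}

Evaluating the likelihood therefore requires one forward solve, and no simulation of offenders.

\subsection{A learner based on near-repeat pairs}

We will see that a burglary changes $\hat c$, after a time $\sigma$ and at a large wavenumber $\bk$, in proportion to $\rho\,g_\eta(\sigma|\bk|^2)$, where
\begin{equation}\label{eq:g}
 g_\eta(u):=e^{-\eta u}+2\int_0^ue^{-(u-v)}e^{-\eta v}\dd v.
\end{equation}
The first term describes the spreading attractiveness, and the second the offenders drawn toward it. Three moments of this profile determine its amplitude and $\eta$.

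\begin{lemma}\label{lem:profile}
Let $f_j(u)=u^je^{-u}$. The map $F(b,\eta):=(b\ip{f_j}{g_\eta})_{j=1}^3$ is bi-Lipschitz on every compact rectangle in $(0,\infty)^2$.
\end{lemma}

\begin{proof}
We have $(\partial_u+1)(\partial_u+\eta)g_\eta=0$, $g_\eta(0)=1$, and $g_\eta'(0)=2-\eta$. Each function $bg_\eta-\tilde bg_{\tilde\eta}$ or $\alpha g_\eta+\beta\partial_\eta g_\eta$ therefore solves a third-order constant-coefficient equation with real characteristic roots. Unless it vanishes identically, it has at most two zeros, by Rolle's theorem. In that case, some polynomial of degree at most two has the same sign, so the function cannot be orthogonal to $f_1,f_2,f_3$. If it vanishes identically, its value and derivative at $0$ give $(b,\eta)=(\tilde b,\tilde\eta)$, or $\alpha=\beta=0$. Hence $F$ is a smooth injective immersion, and compactness gives the claim.
\end{proof}

For a function $f$ on $[0,\infty)$, define, by the functional calculus of the symmetric matrix $\Delta_h$,
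\[
 K_f(z,z'):=1_{\{t'<t\}}\,h^{-2}\bigl[f\bigl(-(t-t')\Delta_h\bigr)\bigr]_{\bx\bx'}.
\]
For a test function $\phi$, we compute from the record
\begin{equation}\label{eq:stats}
 Y_0(\phi)=\eps\sum_i\phi(z_i),\qquad
 Y_j(\phi)=\frac{4\pi\eps}\ell\sum_{0<t_i-t_k\leq h}\phi(z_i)K_{f_j}(z_i,z_k),\quad j=1,2,3.
\end{equation}
The last three are weighted counts of near-repeat pairs. They are to be matched with
\[
 y_0(\fm,\phi)=\int_0^T\!\!\int_\Om\phi c\dd\bx\dd t,\qquad
 y_j(\fm,\phi)=\int_0^T\!\!\int_\Om\phi F_j(c\rho,\eta)\dd\bx\dd t.
\]
Let $(\phi_k)_{k\geq1}$ enumerate the monomials in $(t,\bx)$. The \emph{learner} $\fm^*$ minimizes
\begin{equation}\label{eq:learner}
 \sum_{k\geq1}\sum_{j=0}^32^{-k}\min\bigl\{1,|Y_j(\phi_k)-y_j(\fm,\phi_k)|\bigr\}
\end{equation}
over a fixed finite $h$-net of $\cM$. A local and explicit learner for $\eta$ is given in Sec.~\ref{sec:boundary}.

\section{Response of the crime rate to the burglaries}\label{sec:response}

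The fluctuations of $\hat c$ have size $h\sqrt\ell$. In this section, we compute them up to an error of size $h$ (Th.~\ref{thm:response}).

\subsection{Lattice kernels}

Let $d(z,z')=h+|t-t'|^{1/2}+|\bx-\bx'|$. It satisfies the triangle inequality, and the ball $B(z,R)=\{d(z,\cdot)\leq R\}$ has measure at most $CR^4$. Summation over dyadic shells gives $\int d^{-3}\dd z'\leq C$, $\int d^{-4}\dd z'\leq C\ell$, and $\int d^{-j}\dd z'\leq Ch^{4-j}$ for $j>4$. Splitting according to whether $y$ is closer to $z$ or to $z'$, it also gives
\begin{equation}\label{eq:conv}
 \int d(z,y)^{-3}d(y,z')^{-j}\dd y\leq
 \begin{cases}Cd(z,z')^{1-j},&j=2,3,\\ Ch^{-1}d(z,z')^{-3},&j=5.\end{cases}
\end{equation}

A \emph{kernel of order $j$} is a deterministic function $K(z,z')$ that vanishes unless $t'<t$ and satisfies $|K|\leq Cd^{-j}$. It is then also of every higher order. Kernels act on functions and measures by integration in $z'$, products of kernels are compositions, and difference operators act on $\bx$. By \eqref{eq:conv}, composition with a kernel of order 3 lowers the orders 3 and 2 by one. Set
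\[
 I_\kappa f(z)=\int_{t'<t}e^{-\kappa(t-t')}d(z,z')^{-3}f(z')\dd z',\qquad I=I_0.
\]
Since $h^2\sum_{\bx'}d^{-3}\leq C|t-t'|^{-1/2}$, Schur's test gives
\begin{equation}\label{eq:schur}
 \norm{I_\kappa}_{L^2\to L^2}+\norm{I_\kappa}_{L^\infty\to L^\infty}\leq C\kappa^{-1/2}.
\end{equation}
A \emph{profile} is a smooth function with $|f^{(k)}(u)|\leq C_ke^{-u/C}$ for all $k\geq0$. The functions $f_j$, $e^{-\eta u}$, $g_\eta$, $\partial_\eta g_\eta$, and their products are profiles, uniformly for $\eta\in[1/M,M]$.

\begin{lemma}\label{lem:heat}
For profiles $f,\tilde f$, the kernels $K_f$, $D_eK_f$, and $\Delta_hK_f$ have orders $2$, $3$, and $4$. For $h^2\leq\tau\leq T$,
\begin{equation}\label{eq:log}
 \int_{t-t'\leq\tau}K_f(z,z')K_{\tilde f}(z,z')\dd z'
 =\frac{\log(\tau/h^2)}{4\pi}\ip f{\tilde f}+O\bigl(1+|\log t|+|\log\dist(\bx,\partial\Om)|\bigr).
\end{equation}
\end{lemma}

\begin{proof}
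On $h\mathbb Z^2$, the kernel at time lag $\sigma$ is
\[
 p_\sigma(\by)=\frac1{4\pi^2}\int_{[-\pi/h,\pi/h]^2}f(\sigma\omega(\bk))e^{i\bk\cdot\by}\dd\bk,
 \qquad \omega(\bk)=\frac4{h^2}\sum_{m=1}^2\sin^2\frac{hk_m}2\asymp|\bk|^2.
\]
With $\varsigma=h+\sqrt\sigma$, the chain rule gives $|\partial_\bk^\alpha f(\sigma\omega)|\leq C_\alpha\varsigma^{|\alpha|}e^{-\varsigma^2|\bk|^2/C}$. A difference quotient multiplies the integrand by $(e^{ih\bk\cdot e}-1)/h$. The integrand is periodic, so seven integrations by parts bound the difference quotients of $p_\sigma$ of order $j\leq2$ by
\[
 C\varsigma^{-2-j}(1+|\by|/\varsigma)^{-7}\leq C(\varsigma+|\by|)^{-2-j}(1+|\by|)^{-3}.
\]
Now $K_f$ is the sum of $p_\sigma(\bx-\by)$ over the images $\by$ of $\bx'$ under repeated reflection in the sides of $\Om$. These satisfy $|\bx-\by|\geq|\bx-\bx'|$, which proves the first claim.

The left side of \eqref{eq:log} is the integral, over $0<\sigma<\min(t,\tau)$, of the spatial diagonal of $K_{f\tilde f}$. The images other than $\bx$ contribute at most $C(\sigma+\dist(\bx,\partial\Om)^2)^{-1}$ to this diagonal. The remaining term is $p_\sigma(0)$ for the profile $f\tilde f$. It is $O(h^{-2})$ for $\sigma\leq h^2$. Since $\omega=|\bk|^2+O(h^2|\bk|^4)$, it equals $\ip f{\tilde f}/(4\pi\sigma)+O(h^2\sigma^{-2})$ for $\sigma\geq h^2$. Integration in $\sigma$ proves \eqref{eq:log}.
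\end{proof}

Let $G$ and $P$ be the kernels of $e^{(t-t')(L_\eta-1)}$ and $e^{(t-t')\Delta_h}$, normalized like $K_f$. Define
\[
 P_e=PD_e^\top,\qquad H=\sum_eP_e\,\frac\rho{\sN A}\,\sd_eG,\qquad
 \cK(z,z')=\rho(z)K_{g_{\eta(\bx)}}(z,z').
\]

\begin{lemma}\label{lem:freeze}
The kernels $G$ and $H$ have order $2$, the kernels $D_eG$ and $P_e$ have order $3$, and
\[
 |\rho(z)G(z,z')+A(z)H(z,z')-\cK(z,z')|\leq C(d^{-1}+h^2d^{-4}).
\]
\end{lemma}

\begin{proof}
The bound on $P_e$ follows from Lem.~\ref{lem:heat} and symmetry. For $G$, we use Levi's parametrix method. Let $Z(z,z')=K_f(z,z')$ with $f(u)=e^{-\eta(\bx')u}$. The residual
\[
 E=(L_\eta-1-\eta(\bx')\Delta_h)Z=(\eta(\bx)-\eta(\bx'))\Delta_hZ+O(|DZ|+|Z|)
\]
has order 3. Hence $E^3$ has order 1, $E^6$ is bounded, and \eqref{eq:schur} with large $\kappa$ shows that $\sum_{k\geq6}E^k$ converges to a bounded kernel. Thus $\Phi=\sum_{k\geq1}E^k$ has order 3, and Duhamel's formula gives $G=Z+Z\Phi$. So $G-Z$ has order 1 and $D_e(G-Z)$ has order 2. This yields the stated orders.

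In the integral defining $H(z,z')$, replace $G$ by $Z$, and replace $(\rho/\sN A)(y)$ by $(\rho/A)(z)$. The latter two differ by $O(d(z,y))$. By \eqref{eq:conv}, both replacements produce errors of order 1. Next,
\[
 \sum_eD_e^\top\sd_e=-2\Delta_h\bigl(1+\tfrac18h^2\Delta_h\bigr).
\]
Diagonalizing $\Delta_h$ and using \eqref{eq:g}, we find $\sum_eP_e\sd_eZ=(1+\frac18h^2\Delta_h)K_f$, where now $f(u)=g_{\eta(\bx')}(u)-e^{-\eta(\bx')u}$. The term $h^2\Delta_hK_f$ is $O(h^2d^{-4})$. Finally, replacing $g_{\eta(\bx')}$ by $g_{\eta(\bx)}$ costs $O(|\bx-\bx'|d^{-2})$, because $\partial_\eta g_\eta$ is a profile.
\end{proof}

\subsection{Control of the spikes created by the burglaries}

Let $\fm_0$ be the true configuration, and let $\fm\in\cM$ have the same crime rate $c$. The case $\fm=\fm_0$ is allowed. Fields associated with $\fm_0$ carry the subscript $0$.

We first work with a truncated record. Let $\Lambda\geq M^2$, and let $\Pi$ be a Poisson process on $Q_h$ with intensity $\Lambda\eps^{-1}\mathrm dz$. Keep each point $z\in\Pi$ with probability $\bar c(z)/\Lambda$, where $\bar c=\min(\hat c_0,\Lambda)$ is computed from the points kept earlier. The kept points form a record with density \eqref{eq:likelihood}, with $\bar c$ in place of $\hat c$. For this record, set
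\[
 \xi=\mu-\bar c\dd z,\qquad \zeta=\bar c-c.
\]
Then $|\zeta|\leq|\hat c_0-c|$, and $\xi$ is a martingale measure: for predictable $f$,
\begin{equation}\label{eq:iso}
 \EE\Bigl(\int f\dd\xi\Bigr)^2=\eps\,\EE\int f^2\bar c\dd z\leq\Lambda\eps\,\EE\norm f^2.
\end{equation}
Until $\Lambda$ is fixed, only the constants $C_\Lambda$ and the required smallness of $h$ may depend on it.

Put $R_0=h^{3/5}$, $R_1=h^{11/20}$, and $w_*=h/R_0=h^{2/5}$. We measure the size of the spikes by
\[
 w(z)=\max\Bigl\{w_*,\ \max_{y\in\Pi}\frac h{d(z,y)}\Bigr\}\in[w_*,1].
\]

\begin{lemma}\label{lem:good}
On an event whose probability tends to one, uniformly in $\fm_0$ and $\fm$, every ball of radius $R_1$ contains at most $11$ points of $\Pi$, and the following bounds hold on $Q_h$, for both configurations:
\begin{gather}
 \int w^6\dd z\leq C_\Lambda h^2,\qquad
 \sum_{y\in\Pi,\ d(z,y)\geq R_0}h^3d(z,y)^{-3}\leq C_\Lambda h,\label{eq:w1}\\
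 I(w^5/h)\leq C_\Lambda h+Cw^3,\qquad I(w^21_{\{w>w_*\}})\leq Ch,\label{eq:w2}\\
 |G\xi|+|H\xi|\leq Cw^2,\qquad |DG\xi|\leq Cw^3/h.\label{eq:w3}
\end{gather}
\end{lemma}

\begin{proof}
Every ball of radius $R\geq h$ lies in one of $O(R^{-4})$ fixed balls of radius $CR$. For $R=R_1$, each of these contains on average at most $C_\Lambda h^{1/5}$ points. The probability that one of them contains 12 points is thus at most $C_\Lambda h^{-11/5}h^{12/5}\to0$. Likewise, Chernoff's bound over dyadic radii shows that, with probability tending to one, every ball of radius $R$ contains at most $C_\Lambda(R^4h^{-2}+\ell)$ points. With probability $1-O(C_\Lambda h^3)$, no two points are within time $h^7$ of each other. We assume these three properties.

We have $w^j\leq w_*^j+\sum_{y\in\Pi}h^jd(\cdot,y)^{-j}$, and $\Pi$ has at most $C_\Lambda h^{-2}$ points. This gives the first bound in \eqref{eq:w1}. The sum in \eqref{eq:w1} is at most
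\[
 11w_*^3+C_\Lambda\sum_{R}(hR+\ell h^3R^{-3})\leq C_\Lambda h,
\]
where $R$ runs over the dyadic radii between $R_1$ and $C$. The first bound in \eqref{eq:w2} now follows from \eqref{eq:conv} with $j=5$. For the second, bound $w^21_{\{w>w_*\}}$ by $\sum_yh^2d(\cdot,y)^{-2}1_{B(y,R_0)}$. Each of the at most 11 points within $2R_0$ of $z$ contributes at most $Ch$, by \eqref{eq:conv}. Every other point contributes at most $Ch^2R_0^2d(z,y)^{-3}$, for a total of $C_\Lambda R_0^2\leq h$.

Let $K$ be $G$, $H$, or $D_eG$, and let $j\in\{2,3\}$ be its order. We must show that $|K\xi|\leq Ch^{2-j}w^j$. Take first one of the $O(h^{-9})$ points $\bar z$ whose time is a multiple of $h^7$. Bernstein's inequality \cite[Lem.~2.1]{vdg} states that a martingale starting at zero, with jumps at most $b$ and predictable variation at most $V$, exceeds $\lambda$ in absolute value with probability at most $2\exp(-\lambda^2/(2V+2b\lambda))$. For the integral of $K(\bar z,\cdot)$ against $\xi$ outside $B(\bar z,R_1)$, we can take
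\[
 b=Ch^2R_1^{-j},\qquad V=C_\Lambda\ell h^2R_1^{4-2j}\leq b^2,\qquad \lambda=\ell^2b.
\]
Hence, with probability tending to one, all these integrals are at most $\ell^2b\leq h^{2-j}w_*^j$ in absolute value. Inside $B(\bar z,R_1)$, the at most 11 atoms contribute at most $Ch^{2-j}w(\bar z)^j$, and $\bar c\dd z$ contributes at most $C_\Lambda R_1^{4-j}\leq h^{2-j}w_*^j$.

For general $z$, let $\bar z$ be the preceding grid point at the same site, so that $w(\bar z)\leq2w(z)$. The evolution equations of $G$ and $H$ give $|\partial_tK|\leq Ch^{-5}$ for $t>t'$. The times before $\bar z$ therefore contribute at most $C_\Lambda h^2$ to $|K\xi(z)-K\xi(\bar z)|$. The remaining times carry at most one atom, and contribute at most $Ch^{2-j}w(z)^j+C_\Lambda h^4$. This proves \eqref{eq:w3}.
\end{proof}

The drift of the offenders is perturbed by an amount of size $w^3/h$. This perturbation is not small in any scale-invariant norm. The next lemma shows that its effect is nevertheless bounded, because each cluster of spikes amplifies by a bounded factor and distinct clusters interact weakly.

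\begin{lemma}\label{lem:gronwall}
On the event of Lem.~\ref{lem:good}, let $U\geq0$ be bounded on $[0,\tau]\times\Om_h$, $\tau\leq T$, and suppose that
\[
 U\leq C_0w^2+C_0I\bigl((1+w^3/h)U\bigr)
\]
there. Then $U\leq Cw^2$, with $C$ depending also on $C_0$, but not on $\Lambda$.
\end{lemma}

\begin{proof}
Let $V=e^{-\kappa t}U$ and $\nu=\sup V/w^2<\infty$. Link two points of $\Pi$ when $d<2R_0$. Since $22R_0\leq R_1$, each connected cluster $\cC$ has at most 11 points. The sets
\[
 \cN_\cC=\{z:\ d(z,y)<R_0\text{ for some }y\in\cC\}
\]
partition $\{w>w_*\}$, and on $\cN_\cC$ the maximum defining $w$ is attained in $\cC$.

Let $z\in\cN_\cC$. By \eqref{eq:schur} and \eqref{eq:w2}, $I_\kappa V\leq C\nu(\kappa^{-1/2}w_*^2+h)$. Outside $\cN_\cC$, we have $w^3V/h\leq\nu h+\nu h^4\sum_{y\notin\cC}d(\cdot,y)^{-5}$. By \eqref{eq:conv} and \eqref{eq:w1}, this region contributes at most $C_\Lambda\nu h$ to $I(w^3V/h)(z)$. Since $h=h^{1/5}w_*^2$, we obtain
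\begin{equation}\label{eq:local}
 V\leq Sw^2+C_0I\bigl(1_{\cN_\cC}w^3V/h\bigr)\ \text{ on }\cN_\cC,
 \qquad S:=C_0+\nu\bigl(C\kappa^{-1/2}+C_\Lambda h^{1/5}\bigr).
\end{equation}
Where $w=w_*$, the same argument gives $V\leq Sw^2$.

Let $\bar V(t)=\max_\bx(1_{\cN_\cC}V)(t,\bx)$. The Cauchy--Schwarz inequality and $\int d^{-6}\dd z'\leq Ch^{-2}$ turn \eqref{eq:local} into
\[
 \bar V(t)^2\leq2S^2+Ch^{-4}\int_{t'<t}1_{\cN_\cC}(z')\,w(z')^6\,\bar V(t')^2\dd z'.
\]
As $\int_{\cN_\cC}w^6\dd z\leq Ch^4$, Gronwall's inequality gives $\bar V\leq CS$. Inserting this into \eqref{eq:local} and using \eqref{eq:conv}, we get
\[
 V\leq Sw^2+CS\sum_{y\in\cC}h^2d(\cdot,y)^{-2}\leq CSw^2\quad\text{on }\cN_\cC.
\]
Thus $\nu\leq CS$, with $C$ independent of $\kappa$ and $\Lambda$. Choosing $\kappa$ large and then $h$ small, we absorb $\nu$ and conclude.
\end{proof}

\subsection{Linearization}

\begin{theorem}\label{thm:response}
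The level $\Lambda$ can be fixed, depending only on $L,T,\theta,s,M$, so that on the event of Lem.~\ref{lem:good}
\begin{equation}\label{eq:pathwise}
 \bar c=\hat c_0,\qquad |\hat c-c|\leq Cw^2,\qquad 1/C\leq\hat c\leq C.
\end{equation}
The total variation distance between the law of the truncated record and $\PP_{\fm_0}$ tends to zero uniformly, and
\begin{equation}\label{eq:response}
 \norm{\hat c-c-\cK\xi}=O_P(h).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: error equations.} Let $\mathbf J\in W^{2,\infty}$ be a vector field. If $J_e(\bx)=\mathbf J(\bx+he/2)\cdot e+O(h^2)$ for all $e$, then $h^{-1}\sum_eJ_e=\nabla\cdot\mathbf J+O(h)$. For the fluxes below, the hypothesis also holds on boundary faces, where both the discrete and the continuous flux vanish. Hence
\[
 L_\eta(A-\Ast)=\nabla\cdot(\eta\nabla(A-\Ast))+O(h),\qquad \sN A=A+\tfrac14h^2\Delta A+O(h^3).
\]
Since $\Delta A$ is Lipschitz in space, $W=\rho/(A\,\sN A)$ satisfies $D_eW=D_e(\rho/A^2)+O(h^2)$. Therefore
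\[
 \Delta_h\rho+\sum_eD_e^\top(v_e[A]\rho)=\frac1h\sum_eA(\bx)A(\bx^e)D_eW
 =\nabla\cdot\bigl(A^2\nabla(\rho/A^2)\bigr)+O(h).
\]
Let $a=\hat A-A$ and $r=\hat\rho-\rho$. The definition of $v_e$ gives the exact identity
\begin{equation}\label{eq:v}
 v_e[\hat A]-v_e[A]=\frac{\sd_ea-v_e[\hat A]\,\sN a}{\sN A}.
\end{equation}
By Duhamel's formula, $a=G\xi+\tilde a$ and $r=H\xi+\tilde r$, where
\begin{align}
 \tilde a&=G\bigl(\zeta+O(h)\bigr),\label{eq:at}\\
 \tilde r&=\sum_eP_e\Bigl[\frac\rho{\sN A}\sd_e\tilde a+v_e[\hat A]\Bigl(r-\frac\rho{\sN A}\sN a\Bigr)\Bigr]-P\bigl(\hat c-c+O(h)\bigr).\label{eq:rt}
\end{align}
Set $U=|\tilde a|+|D\tilde a|+|\tilde r|$. We work on the event of Lem.~\ref{lem:good}.

\emph{Step 2: pathwise bounds.} Take first $\fm=\fm_0$. The function $|\tilde a|+|D\tilde a|$ is continuous in time and vanishes initially. Let $[0,\tau]$ be the largest interval on which it is at most 1. There, \eqref{eq:w3}, $\sN\hat A\geq1/M$, and $\hat c-c=\rho a+\hat Ar$ give
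\[
 \hat A\leq C,\qquad |v_e[\hat A]|\leq C(1+w^3/h),\qquad
 |a|+|\sN a|+|r|+|\hat c-c|+|\zeta|\leq C(w^2+U).
\]
Thus \eqref{eq:at}--\eqref{eq:rt} yield $U\leq Ch+CI((1+w^3/h)(w^2+U))$. By \eqref{eq:w2} and $C_\Lambda h\leq w_*^2$, Lem.~\ref{lem:gronwall} applies with $C_0$ independent of $\Lambda$, and $U\leq Cw^2$. Returning to \eqref{eq:at}, we get
\[
 |\tilde a|+|D\tilde a|\leq C(h+Iw^2)\leq Cw_*^2<1.
\]
Hence $\tau=T$ and $|\hat c_0-c|\leq Cw^2\leq C$. This constant does not depend on $\Lambda$, so we can fix $\Lambda=M^2+C$, and then $\bar c=\hat c_0$. The two laws have the same density on the records with $\bar c=\hat c_0$, which proves the total variation claim. Now that $|\zeta|\leq Cw^2$ is known, the same argument applies to general $\fm$. With \eqref{eq:v}, it gives
\begin{equation}\label{eq:sizes}
 |a|+|\sN a|+|r|+|\hat c-c|\leq Cw^2,\qquad |v_e[\hat A]-v_e[A]|\leq Cw^3/h.
\end{equation}

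In particular, there is a constant $\gamma>0$ such that $\hat\rho\geq1/(2M)$ wherever $w\leq\gamma$. At a given site, $w$ cannot exceed $\gamma$ throughout a time interval of length $23(h/\gamma)^2$, since this would require 12 points of $\Pi$ in a ball of radius $R_1$. Moreover, $\hat\rho(0,\cdot)\geq1/M$ and $\partial_t\hat\rho\geq-(4h^{-2}+\hat A)\hat\rho$. Hence $\hat\rho\geq1/C$ everywhere, which completes \eqref{eq:pathwise}.

\emph{Step 3: the remainder.} In \eqref{eq:at}--\eqref{eq:rt}, replace $v_e[\hat A]$ by $v_e[A]$, $\hat c-c$ by $\rho a+Ar$, and $\zeta$ by $\rho_0a_0+A_0r_0$. By \eqref{eq:sizes}, the integrands change by $O(w^5/h)$. By \eqref{eq:w2}, the resulting errors in $\tilde a$, $D_e\tilde a$, and $\tilde r$ are $O(h+w^3)$. The equations are now linear, with bounded deterministic coefficients. Substitute $a=G\xi+\tilde a$ and $r=H\xi+\tilde r$, for both configurations. Each term containing $\xi$ composes a kernel of order 3 with one of order 2. Therefore
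\[
 U+U_0\leq\sum_k|K^{(k)}\xi|+C(h+w^3)+CI(U+U_0),
\]
with a bounded number of kernels $K^{(k)}$ of order 1. By \eqref{eq:iso}, $\EE\|K^{(k)}\xi\|^2\leq Ch^2$, and by \eqref{eq:w1}, $\|w^3\|\leq Ch$. Multiplying by $e^{-\kappa t}$ and using \eqref{eq:schur}, we obtain $\norm U=O_P(h)$. Finally,
\[
 \hat c-c=(\rho G+AH)\xi+O(U+w^4),
\]
and $\EE\norm{(\rho G+AH-\cK)\xi}^2\leq Ch^2$ by Lem.~\ref{lem:freeze} and \eqref{eq:iso}.
\end{proof}

From now on, we compute with the truncated record. By Th.~\ref{thm:response}, every conclusion in probability about a function of the record transfers to $\PP_{\fm_0}$. Note that \eqref{eq:iso} gives $\EE(K\xi)(z)^2\leq Ch^2\ell$ for every kernel $K$ of order 2. In particular,
\begin{equation}\label{eq:zeta}
 \norm\zeta=O_P(h\sqrt\ell).
\end{equation}

\section{Identifiability and the information in a record}\label{sec:ident}

\subsection{Identifiability}

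Both the pair counts and the likelihood ratio reduce to quadratic forms in $\xi$. The following lemma evaluates them.

\begin{lemma}\label{lem:quadratic}
Let $f_z,\tilde f_z$ be deterministic profiles, measurable in $z$ and with uniform bounds. Let $h^2\leq\tau\leq T$, $K(z,z')=1_{\{t-t'\leq\tau\}}K_{f_z}(z,z')$, and $\tilde K(z,z')=K_{\tilde f_z}(z,z')$. For bounded deterministic $\phi$,
\[
 \frac1\eps\int\phi\,(K\xi)(\tilde K\xi)\dd z
 =\frac{\log(\tau/h^2)}{4\pi}\int\phi c\ip{f_z}{\tilde f_z}\dd z+O_P(\norm\phi_\infty).
\]
\end{lemma}

\begin{proof}
Assume $\norm\phi_\infty=1$. The left side is $\eps^{-1}\iint\Gamma(z',z'')\,\xi(\mathrm dz')\xi(\mathrm dz'')$, where
\[
 \Gamma(z',z'')=\int\phi(z)K(z,z')\tilde K(z,z'')\dd z,\qquad |\Gamma|\leq C\min\{\ell,\ d(z',z'')^{-1}\}.
\]
The parts $t'<t''$ and $t''<t'$ are iterated martingale integrals. Applying \eqref{eq:iso} twice bounds their second moments by $C\iint\Gamma^2\dd z'\dd z''\leq C$. Burglaries occur at distinct times, so the part $t'=t''$ equals
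\[
 \int\Gamma(z',z')\,\mu(\mathrm dz')=\int\Gamma(z',z')c(z')\dd z'+O_P(h\ell^{3/2}),
\]
by \eqref{eq:iso} and \eqref{eq:zeta}. Write the last integral as a double integral in $z$ and $z'$. Replacing $c(z')$ by $c(z)$ costs at most $C\iint d^{-3}\leq C$. We conclude with \eqref{eq:log}, whose error term has bounded integral.
\end{proof}

\begin{proposition}\label{prop:pairs}
Under $\PP_\fm$, for bounded deterministic $\phi$ and $j=1,2,3$,
\begin{align*}
 Y_0(\phi)&=\int\phi c\dd z+O_P\bigl(h\sqrt\ell\norm\phi\bigr),\\
 Y_j(\phi)&=\int\phi F_j(c\rho,\eta)\dd z+O_P\bigl(\ell^{-1/2}\norm\phi+\ell^{-1}\norm\phi_\infty\bigr).
\end{align*}
\end{proposition}

\begin{proof}
Take $\fm_0=\fm$. The first formula follows from \eqref{eq:iso} and \eqref{eq:zeta}. Let $K=1_{\{t-t'\leq h\}}K_{f_j}$. Since $f_j$ is bounded, the spectral theorem shows that $K$ has norm at most $Ch$ on $L^2$. Also, $f_j(u)/u$ is bounded, and $\Delta_hc$ is bounded because $\partial_{\mathbf n}c=0$. Hence $\norm{Kc}\leq Ch^2$. It follows that $\norm{K\bar c}\leq Ch$ always, and $\norm{K\bar c}=O_P(h^2\sqrt\ell)$ by \eqref{eq:zeta}. Now
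\begin{align*}
 \frac{\eps\ell}{4\pi}Y_j(\phi)=\int\phi\,K\mu\dd\mu
 ={}&\int\phi\,K\mu\dd\xi+\int\phi\bar c\,K\bar c\dd z+\int K^\top(\phi c)\dd\xi\\
 &+\int\phi\,(K\xi)(\zeta-\cK\xi)\dd z+\int\phi\,(K\xi)(\cK\xi)\dd z.
\end{align*}
We have $\EE\norm{\phi K\xi}^2\leq Ch^2\ell\norm\phi^2$. By \eqref{eq:iso}, the first term is $O_P(h^2\sqrt\ell\norm\phi+h^2\norm\phi_\infty)$ and the third is $O_P(h^2\norm\phi)$. By the Cauchy--Schwarz inequality and \eqref{eq:response}, the second and fourth are $O_P(h^2\sqrt\ell\norm\phi)$. The fifth is given by Lem.~\ref{lem:quadratic} with $\tau=h$.
\end{proof}

\begin{theorem}\label{thm:ident}
One record determines the three parameters and the two hidden fields in the limit $h\to0$: for every $\gamma>0$, the learner \eqref{eq:learner} satisfies
\[
 \lim_{h\to0}\ \sup_{\fm\in\cM}\ \PP_\fm\bigl(\norm{\fm^*-\fm}_\infty>\gamma\bigr)=0.
\]
\end{theorem}

\begin{proof}
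The numbers $y_j(\fm,\phi_k)$ determine the continuous functions $c$ and $F(c\rho,\eta)$. By Lem.~\ref{lem:profile}, they determine $\eta$ and $\rho$, and hence $A=c/\rho$. As in \cite{HQZ}, equation \eqref{eq:rho} then gives $q$, and \eqref{eq:A} gives $\Ast-\nabla\cdot(\eta\nabla\Ast)$. This determines $\Ast$ by coercivity of the Neumann problem.

Thus $\fm\mapsto(y_j(\fm,\phi_k))_{j,k}$ is a continuous injection of the compact set $\cM$ into the sequence space with the metric used in \eqref{eq:learner}. Its inverse is therefore uniformly continuous. By Prop.~\ref{prop:pairs} and convergence of Riemann sums, \eqref{eq:learner} tends to zero in probability at the true configuration, uniformly over $\cM$. The same holds at a nearest point of the net, and hence at $\fm^*$. The triangle inequality concludes the proof.
\end{proof}

The theorem covers the whole family \eqref{eq:family}, subject only to the bounds \eqref{eq:class}. On that family, the rank matrix of \cite{HQZ} vanishes identically. The burglaries themselves supply the missing transients.

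\subsection{Information beyond the crime rate}

Configurations with different crime rates are already separated by the counts $Y_0$. For $\fm_0,\fm_1\in\cM$ with the same crime rate, define
\[
 \cD^2=\int_0^T\!\!\int_\Om\int_0^\infty\bigl(\rho_0(t,\bx)g_{\eta_0(\bx)}(u)-\rho_1(t,\bx)g_{\eta_1(\bx)}(u)\bigr)^2\dd u\dd\bx\dd t.
\]
Lem.~\ref{lem:profile} and the smoothness of $g_\eta$ in $\eta$ give
\begin{equation}\label{eq:coercive}
 \cD^2\asymp\int_0^T\!\!\int_\Om\bigl(|\rho_0-\rho_1|^2+|\eta_0-\eta_1|^2\bigr)\dd\bx\dd t.
\end{equation}
By the proof of Th.~\ref{thm:ident}, $\cD=0$ only if $\fm_0=\fm_1$.

\begin{theorem}\label{thm:info}
Let $\fm_0,\fm_1\in\cM$ have the same crime rate; they may depend on $h$. Under $\PP_{\fm_0}$,
\begin{equation}\label{eq:info}
 \log\frac{\mathrm d\PP_{\fm_0}}{\mathrm d\PP_{\fm_1}}=\frac{\ell}{4\pi}\cD^2+O_P\bigl(1+\cD\sqrt\ell\bigr).
\end{equation}
Consequently, some test distinguishes them with both error probabilities tending to zero if and only if $\ell\cD^2\to\infty$.
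\end{theorem}

\begin{proof}
By \eqref{eq:likelihood}, on the event of Lem.~\ref{lem:good} the left side of \eqref{eq:info} equals
\begin{equation}\label{eq:split}
 \frac1\eps\int\Bigl(\hat c_0\log\frac{\hat c_0}{\hat c_1}-\hat c_0+\hat c_1\Bigr)\dd z
 +\frac1\eps\int\log\frac{\hat c_0}{\hat c_1}\dd\xi.
\end{equation}
By \eqref{eq:pathwise}, the first integrand is $(\hat c_0-\hat c_1)^2/(2c)+O(w^6)$. By \eqref{eq:w1}, the error contributes $O(1)$. Lem.~\ref{lem:quadratic}, with $\tau=T$ and $\phi=1/(2c)$, gives
\[
 \frac1\eps\int\frac{((\cK_0-\cK_1)\xi)^2}{2c}\dd z=\frac\ell{4\pi}\cD^2+O_P(1),
\]
since the Riemann sum for $\cD^2$ has error $O(h)$. Applying \eqref{eq:response} to both configurations, we have $\norm{\hat c_0-\hat c_1-(\cK_0-\cK_1)\xi}=O_P(h)$. By the Cauchy--Schwarz inequality, the first term of \eqref{eq:split} therefore has the form \eqref{eq:info}.

The second term is the final value of a locally square-integrable martingale $X$. By \eqref{eq:pathwise} and the preceding estimate, its predictable variation is $\langle X\rangle_T=O_P(1+\ell\cD^2)$. Stopping when $\langle X\rangle$ reaches $V$ gives $\PP(|X_T|>\lambda)\leq V/\lambda^2+\PP(\langle X\rangle_T\geq V)$. Hence $X_T=O_P(1+\cD\sqrt\ell)$, which proves \eqref{eq:info}.

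If $\ell\cD^2\to\infty$, the sign of the log-likelihood ratio is a consistent test, by symmetry. If $\ell\cD^2$ stays bounded along a subsequence, there is $C'>0$ such that the log-likelihood ratio is at most $C'$ with $\PP_{\fm_0}$-probability at least $1/2$. Then every event $E$ satisfies
\begin{equation}\label{eq:test}
 \PP_{\fm_0}(E)+\PP_{\fm_1}(E^c)\geq e^{-C'}/2,
\end{equation}
so no test is consistent.
\end{proof}

The record contains about $h^{-2}$ burglaries. In the directions that the crime rate does not see, the information thus grows like the logarithm of their number. The logarithm comes from \eqref{eq:log}: in the plane, all dyadic ranges of time lags between $h^2$ and $1$ contribute equally. The constant does not depend on $\theta$, and at an equilibrium it is proportional to $T$.

\subsection{The cost of an unknown $\Ast$}

Th.~\ref{thm:info} yields an explicit counterpart, for records, of the comparison between known and unknown $\Ast$ in \cite{HQZ}.

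\begin{corollary}\label{cor:unknown}
Let $\fm_0$ be an equilibrium with constant fields $(\eta,\Ast,q,A,\rho)$ that satisfy \eqref{eq:class} strictly, and let $0\neq\chi\in C_c^\infty(\Om)$. Let $\cD_U$ be the infimum of $\cD$ over the equilibria in $\cM$ with the same crime rate and with diffusivity $\eta+\alpha\chi$. Let $\cD_K$ be the infimum over those that also have the same $\Ast$. Then
\[
 \lim_{\alpha\to0}\frac{\cD_U^2}{\cD_K^2}=\frac{\eta^2+2\eta+9}{2(1+\eta)(9+\eta)}\in\Bigl[\frac14,\frac12\Bigr).
\]
\end{corollary}

\begin{proof}
An equilibrium with constant crime rate $c$ has $A-\Ast=c$, by \eqref{eq:A}. Fixing $\Ast$ therefore fixes $\rho$. Write $g=g_\eta$, $\dot g=\partial_\eta g_\eta$, $\eta_1=\eta+\alpha\chi$, and $\beta=T\rho^2\int_\Om\chi^2$. Then $\cD_K^2=\alpha^2\beta\ip{\dot g}{\dot g}+o(\alpha^2)$.

If $\Ast$ is free, the integral in $u$ is minimized at each point by $\rho_1=\rho\ip g{g_{\eta_1}}/\ip{g_{\eta_1}}{g_{\eta_1}}$. For small $\alpha$, this defines a configuration through \eqref{eq:family}. Hence
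\[
 \cD_U^2=\alpha^2\beta\Bigl(\ip{\dot g}{\dot g}-\frac{\ip g{\dot g}^2}{\ip gg}\Bigr)+o(\alpha^2).
\]
The Laplace transform of $g$ is $(p+3)/((p+1)(p+\eta))$. By Plancherel's theorem,
\[
 n(\eta):=\ip gg=\frac{\eta+9}{2\eta(1+\eta)},\qquad \ip g{\dot g}=\frac{n'}2,\qquad \ip{\dot g}{\dot g}=-\frac{n'}{2\eta}.
\]
The limit is thus $1+\eta n'/(2n)=\frac12-\frac{4\eta}{(1+\eta)(9+\eta)}$, whose minimum $1/4$ is attained at $\eta=3$.
\end{proof}

At such an equilibrium, an unknown $\Ast$ leaves at least a quarter of the information about $\eta$. For the small diffusivities used in \cite{HQZ}, it leaves about one half.

\section{Optimal recovery up to the boundary}\label{sec:boundary}

For deterministic observations, the information about $\eta$ in the normal direction degenerates at a no-flux boundary \cite{HQZ}. In contrast, \eqref{eq:coercive} contains no boundary weight. The next theorem gives the statistical consequence.

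\begin{theorem}\label{thm:minimax}
For every $\bx_0\in\overline\Om$, there is an estimator $\eta^*(\bx_0)$, computed from three pair counts, such that
\[
 \eta^*(\bx_0)-\eta(\bx_0)=O_P\bigl(\ell^{-s/(2s+2)}\bigr),
\]
uniformly in $\bx_0$ and $\fm\in\cM$. Conversely, there is $\gamma>0$ such that, for all small $h$, every $\bx_0\in\overline\Om$, and every function $\tilde\eta$ of the record,
\[
 \sup_{\fm\in\cM}\PP_\fm\Bigl(|\tilde\eta-\eta(\bx_0)|\geq\gamma\,\ell^{-s/(2s+2)}\Bigr)\geq\gamma.
\]
\end{theorem}

\begin{proof}
Let $\delta=\ell^{-1/(2s+2)}$. Choose $\psi\in C_c^\infty((0,1)^2)$ with $\int\psi p=p(0)$ for all polynomials $p$ of degree less than $s$. After reflecting $\psi$ in the coordinate axes if necessary, $\phi(\bx)=\delta^{-2}\psi((\bx-\bx_0)/\delta)$ is supported in $\Om$. It satisfies $\norm\phi\leq C\delta^{-1}$ and $\norm\phi_\infty\leq C\delta^{-2}$.

The function $b=\int_0^Tc\rho\dd t$ is bounded in $W^{s,\infty}$, and $F$ is linear in its first argument. Prop.~\ref{prop:pairs} and Taylor's formula give
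\[
 (Y_j(\phi))_{j=1}^3=F\bigl(b(\bx_0),\eta(\bx_0)\bigr)+O(\delta^s+h\delta^{-3})+O_P\bigl(\delta^{-1}\ell^{-1/2}+\delta^{-2}\ell^{-1}\bigr),
\]
where $h\delta^{-3}$ bounds the error of the Riemann sum. The total error is $O_P(\delta^s)$. Let $(b^*,\eta^*(\bx_0))$ minimize the distance between $F$ and $(Y_j(\phi))_{j=1}^3$ over $[TM^{-3},TM^3]\times[1/M,M]$. Lem.~\ref{lem:profile} gives the upper bound.

For the lower bound, we use Le Cam's two-point argument \cite{tsybakov}. In \eqref{eq:family}, take $c=1$, $\rho=1/2$, and the two diffusivities $\eta_0=1$ and $\eta_1=1+\delta^s\chi((\bx-\bx_0)/\delta)$. Here, $\chi\in C_c^\infty(\mathbb R^2)$ is fixed, has small $C^s$ norm, and satisfies $\chi(0)>0$. Both configurations belong to $\cM$, and \eqref{eq:coercive} gives $\ell\cD^2\leq C\ell\delta^{2s+2}=C$. Apply \eqref{eq:test} to $E=\{\tilde\eta\geq1+\delta^s\chi(0)/2\}$. Under one of the two configurations, the error is at least $\delta^s\chi(0)/2$ with probability at least $e^{-C'}/4$.
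\end{proof}

\section{Conclusions}\label{sec:concl}

The times and places of the burglaries identify the spatially varying parameters of the agent-based model, together with its hidden state. This requires no transients, because each burglary perturbs the system and the later burglaries register the response. We computed the exact likelihood, the leading term of the information that the crime rate misses, and the optimal rate for the diffusivity on the closed domain. This rate is only logarithmic in the number of burglaries, and no method can improve its order uniformly over $\cM$.

Our results assume a square domain, a regular solution of the PDE on the observation interval, Poisson initial numbers of offenders, a known $\theta$, and complete reporting. For $\Ast$ and $q$, we proved consistency but did not determine the optimal rates. Irregular city boundaries, unreported crimes, and observation times that grow as $h\to0$ are not covered.

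\end{document}
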